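\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Perfect simulation of the supermarket model and of stable mean-field networks in equilibrium at nearly constant cost}
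\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We draw exactly from the invariant laws of large exchangeable queueing networks without simulating their dynamics.
Consider the supermarket model with $c$ infinite-buffer queues, a fixed load $\rho<1$, and a fixed number $d\ge2$ of choices made with replacement.
We obtain a perfect draw of its occupancy vector in $O((\log\log c)^4)$ expected operations, preprocessing included.
This is polynomial in the number of non-zero coordinates of the output, whereas the existing algorithms cost at least order $c$.
For mean-field networks with finitely many local states and polynomial rates, the expected cost is bounded in $c$, provided that the invariant laws concentrate exponentially fast at a non-degenerate, linearly stable fixed point.
No monotonicity is needed, and other attractors may exist.
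The main tool is a deterministic evaluation of individual equilibrium probabilities, to superpolynomial accuracy, in $c^{o(1)}$ operations.
For the supermarket model we also prove a Gaussian--Poisson approximation of the whole occupancy vector, with polynomially small error in total variation.
Costs are counted in the unit-cost real-number model. The results are asymptotic and their constants are not practical.
\end{abstract}

\section{Introduction}

This paper shows that the equilibrium of a large load balancing network can be sampled exactly at a cost which hardly depends on the size of the network.

Graham~\cite{G24} gave perfect simulation algorithms for a wide class of Markovian load balancing networks of $c$ queues.
The two which have finite mean duration use dominated coupling from the past~\cite{PW,KM,CK}, with the uniform routing network as the dominating process.
All of them follow the network event by event, and cost at least order $c$ per draw.
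For exchangeable policies, however, only the state up to permutation of the queues matters, as is exploited in~\cite{G24}.
This state is the \emph{occupancy vector}, which records for each $n$ the number of queues holding at least $n$ tasks.
For the supermarket model~\cite{VDK,Mitz} it has only about $\log_d\log c$ non-zero coordinates~\cite{LM}.
It is natural to ask whether the cost of a perfect draw is governed by the size of the network or by the size of the answer.

We prove that it is the latter, in the real-number model customary in random variate generation~\cite{Dev}.
\begin{itemize}
\item
Take the supermarket model with infinite buffers, fixed load $\rho<1$, and a fixed number $d\ge2$ of choices with replacement.
A perfect draw of its occupancy vector costs $O((\log\log c)^4)$ expected operations (Theorem~\ref{thm-super}).
\item
Take a mean-field network with finitely many local states and polynomial rates, whose invariant laws concentrate exponentially fast at a non-degenerate, linearly stable fixed point.
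A perfect draw costs $O(1)$ expected operations (Theorem~\ref{thm-finite}).
The policy need not preserve any order, and no mixing time is involved.
\end{itemize}
In both cases $c$ is the only input and there is no preprocessing.
These invariant laws are in general not known even up to a normalizing constant, yet they are about as cheap to sample as a multinomial law.
We stress that these are complexity results: the fast algorithms apply beyond a threshold $c_0$ which our proofs make very large, and a slower exact method is used below it.

The algorithm nearly always works with a rounded Gaussian vector, completed by one Poisson coordinate in the supermarket model.
With polynomially small probability it corrects the error of this approximation, which requires the value of the invariant law at a given state.
The heart of the paper is that this value can be computed to superpolynomial accuracy in $c^{o(1)}$ operations (Theorem~\ref{thm-eval}).
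For this we use the equilibrium equations in two ways, on polynomial test functions of polylogarithmic degree.
One shows that the high Fourier frequencies of the law are negligible, and the other computes its moments.
The remaining error is so small that solving the balance equations by brute force is affordable on the event that it matters.

Let us situate this among earlier works.
The duration of monotone coupling from the past has been bounded for certain networks, see~\cite{AG}, and is at least linear in the number of queues.
Batching methods~\cite{Ber,DL,PD} simulate order $c$ transitions of a mean-field system exactly in time $o(c)$, about $\sqrt c$ at best, but concern finite horizons.
The idea of hiding a slow exact computation behind a rare event is that of the series method~\cite[Sect.~IV.5]{Dev} and of~\cite{JVV}.
G\"obel, Liu, Manurangsi and Pappik~\cite{GLMP} use it to turn rapidly mixing finite chains into perfect samplers, at a cost which exceeds the mixing time.
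Expansions of equilibrium moments in powers of $1/c$, to a fixed order, are given in~\cite{GBT}.
Discrete normal approximation in total variation, in fixed dimension, is developed in~\cite{BLX}.
For the supermarket model, there are a central limit theorem in equilibrium~\cite{G05}, concentration results~\cite{LM}, and finite-horizon Gaussian and jump approximations~\cite{LN}.
Theorem~\ref{thm-llt} adds an equilibrium approximation of all levels jointly, in total variation.
We know of no published perfect sampler of cost $o(c)$ for this model.

Section~\ref{sec-defs} fixes the model of computation and defines the networks.
Section~\ref{sec-algo} gives the algorithm in abstract form, and Section~\ref{sec-eval} constructs the approximations which it needs.
Section~\ref{sec-finite} treats finitely many local states.
Section~\ref{sec-super} treats the supermarket model, for which the dimension grows with $c$ and the coordinates live on very different scales.

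\section{Networks and costs}\label{sec-defs}

\subsection{Model of computation and conventions}

An \emph{operation} is an arithmetic operation, a comparison or an integer part on real numbers, an evaluation of an elementary function or of the Gamma function, or a uniform draw in $[0,1]$.
Gaussian and Poisson variables can then be drawn in $O(1)$ expected operations, uniformly in their parameters~\cite[Chap.~IX, X]{Dev}.
An algorithm may use finitely many real constants which depend on the model but not on $c$.

Let $\ell\triangleq\log c$.
The letter $C$ denotes constants which do not depend on $c$, and $P$ denotes factors of the form $\ell^C$. Both may change from line to line.
A quantity is \emph{polylogarithmic} if it is at most some $\ell^C$.
It is \emph{negligible} if, for every $C$, it is eventually at most $\exp(-\ell^C)$.
All estimates are meant for $c$ large enough.
The $L^k$ norm of a random variable is denoted by $\|\cdot\|_k$, and $[w]$ is the integer vector nearest to $w$.
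Products and quotients of vectors are taken coordinate-wise.

\subsection{The supermarket model}

Fix $0<\rho<1$ and an integer $d\ge2$.
Tasks arrive at rate $\rho c$ to $c$ single-server infinite-buffer queues, with exponential service durations of mean $1$.
Each task samples $d$ queues uniformly with replacement and joins a shortest one.
Let $x_n$ be the number of queues holding at least $n$ tasks, with $x_0\triangleq c$.
The occupancy vector $(x_n)_{n\ge1}$ is a Markov process with transitions
\begin{equation}\label{eq-rates}
x_n\to x_n+1\ \text{ at rate } p(x_{n-1})-p(x_n)\,,\qquad
x_n\to x_n-1\ \text{ at rate } x_n-x_{n+1}\,,
\end{equation}
where $p(y)\triangleq\rho c\,(y/c)^d$.
It has a unique invariant law $\mu$.
Assigning the lengths in a draw from $\mu$ to the queues, uniformly at random, yields the queue length vector in equilibrium.

We use two results of~\cite{G24}.
By its Theorems~2 and~3, for each $n$ the equilibrium number $\sum_{j>n}x_j$ of tasks in excess of level $n$ is stochastically dominated by the same number for $c$ i.i.d.\ queue lengths of law $((1-\rho)\rho^i)_{i\ge0}$.
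Its Algorithm~2 draws from $\mu$ in finite expected time for each fixed $c$.

The mean-field fixed point is given by $\bar x_0\triangleq c$ and $\bar x_{n+1}\triangleq p(\bar x_n)$, that is, $\bar x_n=c\rho^{(d^n-1)/(d-1)}$. Let
\[
q_n\triangleq \bar x_{n+1}/\bar x_n=\rho(\bar x_n/c)^{d-1}\le\rho\,,\qquad
m\triangleq\max\{n:\bar x_n\ge c^{1/4}\}=\log_d\log c+O(1)\,.
\]
The $q_n$ do not depend on $c$ and tend to $0$, and
\begin{equation}\label{eq-top}
q_m\le Cc^{-3/8}\,,\qquad \bar x_{m+2}\le c^{-1/2}\,.
\end{equation}
The linearized drift of the first $M$ levels is the $M\times M$ matrix $\Ac_M$ given by
\begin{equation}\label{eq-lin}
(\Ac_M u)_n\triangleq dq_{n-1}u_{n-1}-(1+dq_n)u_n+u_{n+1}\,,\qquad u_0=u_{M+1}=0\,.
\end{equation}

\subsection{Networks with finitely many local states}

\begin{definition}[Stable mean-field network]\label{def-mf}
Fix a compact polytope $S\subset\R^M$ with non-empty interior, and a finite set $J\subset\Z^M\setminus\{0\}$.
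For each $c$, consider a Markov process on $cS\cap\Z^M$, with a unique invariant law $\mu$, which jumps by $v\in J$ at rate
\[
r_v(x)=cF_v(x/c)+G_{v,c}(x/c)\,.
\]
The $F_v$ and $G_{v,c}$ are polynomials of degree at most $d$.
The coefficients of $G_{v,c}$ are bounded in $c$ and computable in $O(1)$ operations.
Let $F\triangleq\sum_v vF_v$.
The network is \emph{stable} if there is $x^*\in S$ such that:
\begin{enumerate}
\item[(M1)] $F(x^*)=0$ and all eigenvalues of $\mathrm{D}F(x^*)$ have negative real parts;
\item[(M2)] the jumps $v$ with $F_v(x^*)>0$ generate the group $\Z^M$;
\item[(M3)] for each $\eps>0$ there is $\kappa>0$ such that $\mu(|x/c-x^*|>\eps)\le e^{-\kappa c}$ for all large $c$.
\end{enumerate}
\end{definition}

Rates of this form arise whenever each queue has finitely many local states and each event involves at most $d$ uniformly sampled queues.
This allows finite buffers together with work stealing by random probing, threshold policies, and phase-type services.
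Conditions (M1)--(M3) must be checked on each model.

\begin{remark}
Under (M1), condition (M3) holds if all solutions of $\dot y=F(y)$ started in $S$ remain in $S$ and converge to $x^*$.
Indeed, by compactness they are all within $\eps/2$ of $x^*$ at some common time $T$.
The rescaled process is within $\eps/2$ of the solution at time $T$ outside an event of exponentially small probability, uniformly in the initial state~\cite[Sect.~4]{DN}.
Stationarity concludes.
However, (M3) does not forbid other attractors. It holds whenever the laws of $x/c$ satisfy a large deviation upper bound at speed $c$ whose rate function vanishes only at $x^*$.
\end{remark}

\section{Perfect simulation by successive approximations}\label{sec-algo}

Let $\mu$ be a law on integer vectors, regarded as a function which vanishes off the state space.
Write $x=(x',y,x'')$, where $x'$ consists of the first $m$ coordinates and $y=x_{m+1}$.
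Let $W$ be a Gaussian vector in $\R^m$ with density $\mathsf n$, let $Y$ be an independent Poisson variable of mean $\Lambda$, and let
\begin{equation}\label{eq-g}
g(x',y,x'')\triangleq \mathsf n(x')\,\P(Y=y)\,\mathbf 1_{\{x''=0\}}\,.
\end{equation}
The components $y$ and $x''$ may be absent, and then $g=\mathsf n$.
Assume that we have the following.
\begin{enumerate}
\item[(S0)]
A number $\eps_0$ such that $|g-\mu|\le\eps_0$ on integer vectors, and $|g(w,y,0)-g([w],y,0)|\le\eps_0$ for all $w\in\R^m$ and all $y$.
\item[(S1)]
For $j\ge1$, finite sets $\Omega_j$, functions $\mu_j$ vanishing off $\Omega_j$, and numbers $\eps_j\to0$ and $\tau_j$, such that $|\mu_j-\mu|\le\eps_j$ everywhere and $\eps_{j-1}|\Omega_j|\le\tau_j\le2^{-j-1}$.
\end{enumerate}
Set $\mu_0\triangleq g$ and
\[
\underline\mu_j\triangleq\max\{0,\mu_0-\eps_0,\dots,\mu_j-\eps_j\}\,.
\]

\begin{algorithm}[H]
\caption{Successive approximations}\label{alg}
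\begin{algorithmic}[1]
\Loop
\State draw $j\in\N_0$ with probability $2^{-j-1}$
\If{$j=0$}
\State draw $W$ and $Y$, and set $x=([W],Y,0)$
\State \Return $x$ with probability $\underline\mu_0(x)/g(W,Y,0)$
\ElsIf{an independent event of probability $2^{j+1}\tau_j$ occurs}
\State draw $x$ uniformly in $\Omega_j$
\State \Return $x$ with probability $|\Omega_j|\,(\underline\mu_j(x)-\underline\mu_{j-1}(x))/(2\tau_j)$
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

Let $T_0$ be the expected cost of the case $j=0$.
For $j\ge1$, let $T_j$ bound the cost of counting $\Omega_j$, drawing uniformly in it, and evaluating $\underline\mu_{j-1}$ and $\underline\mu_j$ at one point.
Our $\tau_j$ will be computable in $O(1)$ operations.

\begin{theorem}\label{thm-algo}
Under (S0) and (S1), Algorithm~\ref{alg} outputs a perfect draw from $\mu$ in $O(1+T_0+\sum_{j\ge1}\tau_jT_j)$ expected operations.
\end{theorem}

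\begin{proof}
We have $0\le\mu-\underline\mu_j\le2\eps_j$, so that $\underline\mu_j$ increases to $\mu$.
The increment $\underline\mu_j-\underline\mu_{j-1}$ vanishes off $\Omega_j$ and is at most $2\eps_{j-1}$.
Moreover $\underline\mu_0([w],y,0)\le g(w,y,0)$ by (S0).
Hence both acceptance probabilities are at most $1$.
One pass through the loop returns $x$ with probability
\[
\tfrac12\underline\mu_0(x)+\tfrac12\sum_{j\ge1}\bigl(\underline\mu_j(x)-\underline\mu_{j-1}(x)\bigr)=\tfrac12\mu(x)\,.
\]
The output thus has law $\mu$, the mean number of passes is $2$, and Wald's identity gives the cost.
\end{proof}

\section{Invariant laws of processes with polynomial rates}\label{sec-eval}

\subsection{Regular families}

For each $c$, consider a Markov process on a finite subset of $\Z^M$ with generator
\[
\Lc f(x)=\sum_{v\in J}r_v(x)\,\Delta_vf(x)\,,\qquad \Delta_vf(x)\triangleq f(x+v)-f(x)\,,
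\]
where $0\notin J$ and the $r_v$ are polynomials of degree at most $d$.
Here $M$ and $J$ may depend on $c$, but $d$ is fixed.
Let $X$ have an invariant law $\mu$, so that $\E\,\Lc f(X)=0$ for every $f$.

Choose a center $\bar x\in\R^M$ and scales $\sigma_1,\dots,\sigma_M\in[1,c]$, and let
\[
z\triangleq(x-\bar x)/\sigma\,,\qquad Z\triangleq(X-\bar x)/\sigma\,,\qquad \hat v\triangleq v/\sigma\,,\qquad h_v\triangleq|\hat v|_\infty\,.
\]
Polynomials are regarded as functions of $z$.
Write $r_v=\bar r_v+r'_v+r''_v$, where $\bar r_v$ is constant, $r'_v$ is linear, and $r''_v$ contains only monomials of degree at least $2$.
Define the matrix $A$ and the frequency boxes $\Bc_\Theta$ by
\[
Az\triangleq\sum_v r'_v(z)\,\hat v\,,\qquad
\Bc_\Theta\triangleq\{\theta\in[-\pi,\pi]^M:|\sigma\theta|_\infty\le\Theta\}\,.
\]

\begin{definition}[Regular family]\label{def-reg}
The family is \emph{regular}, with exponent $a>0$, if the following hold.
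\begin{enumerate}
\item[(R1)]
The numbers $M$, $|J|$, $h_v$, $|\bar r_v|h_v^2$, $|\sum_v\bar r_v\hat v|_\infty$ and the coefficients of $h_vr'_v$ are at most $P$ in absolute value.
The coefficients of $h_vr''_v$ are at most $c^{-a}$ in absolute value.
\item[(R2)]
$|e^{sA}z|_\infty\le Pe^{-s/P}|z|_\infty$ for all $s\ge0$ and all $z$.
\item[(R3)]
$\sum_v\bar r_v(1-\cos(\theta\cdot v))\ge|\sigma\theta|_\infty^2/P-P$ for all $\theta\in[-\pi,\pi]^M$.
\item[(R4)]
If $k$ is polylogarithmic then so is $\|\,|Z|_\infty\|_k$.
For each polylogarithmic $\Theta$ there is a polylogarithmic $k_0$ such that $\|\theta\cdot(X-\bar x)\|_k\le k/10$ for all $\theta\in\Bc_\Theta$ and all polylogarithmic $k\ge k_0$.
\end{enumerate}
\end{definition}

\subsection{The generator on polynomials}

Split the generator as $\Lc=\Dc+\Ec+\Rc$, where
\[
\Dc f\triangleq(Az)\cdot\nabla f\,,\qquad
\Ec f\triangleq\sum_v(\bar r_v+r'_v)(\Delta_vf-\hat v\cdot\nabla f)+\sum_v\bar r_v\,\hat v\cdot\nabla f\,,\qquad
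\Rc f\triangleq\sum_vr''_v\,\Delta_vf\,.
\]
The operators $\Dc$ and $\Ec$ do not raise the degree, and $\Rc$ raises it by at most $d-1$. Let
\[
\Ic f(z)\triangleq-\int_0^\infty\bigl(f(e^{sA}z)-f(0)\bigr)\dd s\,.
\]
This is the unique polynomial without constant term such that $\Dc\Ic f=f-f(0)$, and its degree is at most that of $f$.

With the $P$ of (R2), define a norm on $\C^M$ by $N(z)\triangleq\sup_{s\ge0}e^{s/P}|e^{sA}z|_\infty$.
It satisfies $|z|_\infty\le N(z)\le P|z|_\infty$ and $N(e^{sA}z)\le e^{-s/P}N(z)$.
For a radius $B\ge1$, let $\|f\|\triangleq\sup\{|f(z)|:z\in\C^M,\ N(z)\le B\}$.

\begin{lemma}\label{lem-op}
Let the family be regular and $K\ge1$ be polylogarithmic.
There is a polylogarithmic $B$ such that every complex polynomial $f$ of degree at most $K$ satisfies
\begin{gather*}
\|\Ic f\|\le P\|f\|\,,\qquad \|\Ec\Ic f\|\le\tfrac12\|f\|\,,\qquad \|\Rc f\|\le c^{-a}P\|f\|\,,\\
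\|\Delta_vf\|\le Ph_v\|f\|\,,\qquad \|\Lc f\|\le P\|f\|\,,\qquad \E|f(Z)|\le P^K\|f\|\,.
\end{gather*}
\end{lemma}

\begin{proof}
Let $P_0$ denote polylogarithmic factors which depend on neither $K$ nor $B$.
The maximum principle for $w\mapsto w^Kf(z/w)$ gives
\begin{equation}\label{eq-growth}
|f(z)|\le\|f\|\max\{1,N(z)/B\}^K\,,
\end{equation}
and the last bound follows from (R4).

Let $u\in\C^M$ and $\eta\triangleq KN(u)/B$.
If $N(z)\le B$ and $|w|\le1/\eta$, then $|f(z+wu)|\le e\|f\|$ by~\eqref{eq-growth}.
Cauchy's inequalities give $\|u\cdot\nabla f\|\le e\eta\|f\|$ and, if $\eta\le1/2$,
\[
\|f(\cdot+u)-f\|\le6\eta\|f\|\,,\qquad \|f(\cdot+u)-f-u\cdot\nabla f\|\le6\eta^2\|f\|\,.
\]
For $u=\hat v$ we have $\eta\le P_0Kh_v/B$, which is at most $1/2$ once $B$ exceeds a suitable $P_0K$.
By (R1), $|\bar r_v|\le P_0/h_v^2$ and $\|r'_v\|\le P_0B/h_v$. Hence
\[
\|\Ec f\|\le P_0K^2B^{-1}\|f\|\,.
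\]
The Schwarz lemma gives $|f(u)-f(0)|\le2\|f\|N(u)/B$ for $N(u)\le B$, so that $\|\Ic f\|\le P_0\|f\|$.
Taking $B$ equal to a suitable $P_0K^2$ yields $\|\Ec\Ic f\|\le\frac12\|f\|$.
With this $B$ we have $\|\Delta_vf\|\le Ph_v\|f\|$ and $\|r''_v\|\le c^{-a}P/h_v$, whence the bound on $\Rc$.
Finally, the entries of $A$ are polylogarithmic by (R1), so that $\|\Dc f\|\le P\|f\|$. This bounds $\Lc$.
\end{proof}

\subsection{Evaluating individual probabilities}

\begin{theorem}\label{thm-eval}
Let the family be regular and $t\ge1$ be polylogarithmic.
\begin{enumerate}
\item
There is a polylogarithmic $\Theta$ such that $|\E e^{\ii\theta\cdot X}|\le e^{-t}$ for all $\theta\in[-\pi,\pi]^M\setminus\Bc_\Theta$.
\item
There are a polylogarithmic $R\ge1$ and a function $\tilde\mu$ vanishing off $\Omega\triangleq\{x\in\Z^M:|z|_\infty\le R\}$ such that $\P(X\notin\Omega)\le e^{-t}$ and $|\tilde\mu-\mu|\le e^{-t}$.
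Given $\bar x$, $\sigma$ and the rates, any value of $\tilde\mu$ can be computed deterministically in $\exp(O(M\log\ell))$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{High frequencies.}
Let $k\triangleq\lceil t\rceil$, and apply Lemma~\ref{lem-op} with $K=dk$.
Let $\xi\triangleq\sigma\theta$ and $\psi\triangleq\sum_v\bar r_v(e^{\ii\theta\cdot v}-1)$.
For a polynomial $f$ we have $\Lc(e^{\ii\theta\cdot x}f)=e^{\ii\theta\cdot x}(\psi f+\mathcal Uf)$, where
\[
\mathcal Uf\triangleq\sum_v(e^{\ii\theta\cdot v}-1)\bigl((r_v-\bar r_v)f+r_v\Delta_vf\bigr)+\Lc f\,.
\]
The operator $\mathcal U$ raises the degree by at most $d$.
We have $|e^{\ii\theta\cdot v}-1|\le M|\xi|_\infty h_v$, $\|r_v-\bar r_v\|\le P/h_v$ and $\|r_v\|\le P/h_v^2$.
Thus $\|\mathcal Uf\|\le P(1+|\xi|_\infty)\|f\|$ when $\deg f\le K$.
By (R3), $|\psi|\ge|\xi|_\infty^2/P$ as soon as $|\xi|_\infty$ exceeds some polylogarithmic bound.
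Stationarity gives
\[
\E\bigl[e^{\ii\theta\cdot X}f(Z)\bigr]=-\psi^{-1}\,\E\bigl[e^{\ii\theta\cdot X}\,\mathcal Uf(Z)\bigr]\,.
\]
Applying this $k$ times from $f=1$ yields $|\E e^{\ii\theta\cdot X}|\le(P/|\xi|_\infty)^kP^{dk}$.
This is at most $e^{-k}$ when $|\xi|_\infty$ exceeds a polylogarithmic $\Theta$.

\emph{Reduction to a polynomial.}
It suffices to achieve the error $3e^{-t}$, and then to increase $t$.
By (R4) and Markov's inequality, $\P(X\notin\Omega)\le e^{-t}$ for a polylogarithmic $R$.
Fix $x\in\Omega$. By Fourier inversion and the first part, $\mu(x)$ is within $e^{-t}$ of
\[
(2\pi)^{-M}\int_{\Bc_\Theta}\E\,e^{\ii\theta\cdot(X-x)}\dd\theta\,.
\]
Now let $k\ge\max\{k_0,15M\Theta R,2t\}$ be a polylogarithmic integer.
On $\Bc_\Theta$, (R4) gives $\|\theta\cdot(X-x)\|_k\le k/10+M\Theta R\le k/6$.
Replacing the exponential by its Taylor polynomial of degree $k-1$ thus changes the expression by at most $(k/6)^k/k!\le2^{-k}\le e^{-t}$.
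The result is $\E f_0(Z)$, where
\[
f_0(z)\triangleq(2\pi)^{-M}\int_{\Bc_\Theta}\sum_{j<k}\frac{\ii^j}{j!}\bigl(\theta\cdot(\bar x+\sigma z-x)\bigr)^j\dd\theta\,.
\]
This polynomial is real by symmetry, and its coefficients are explicit since $\Bc_\Theta$ is a box.
Apply Lemma~\ref{lem-op} with $K=dk$ for this new $k$. Then $\|f_0\|\le P^k$.

\emph{The expectation of a polynomial.}
On polynomials of degree at most $K$, the operator $1+\Ec\Ic$ has an inverse of norm at most $2$ which does not raise the degree.
For $0\le j<k$, let
\[
\tilde f_j\triangleq(1+\Ec\Ic)^{-1}f_j\,,\qquad f_{j+1}\triangleq-\Rc\Ic\tilde f_j\,.
\]
All these polynomials have degree at most $k-1+(d-1)k<K$.
Moreover $\Lc\Ic\tilde f_j=f_j-\tilde f_j(0)-f_{j+1}$, so that $\E f_j(Z)=\tilde f_j(0)+\E f_{j+1}(Z)$.
Set $\tilde\mu(x)\triangleq\sum_{j<k}\tilde f_j(0)$.
Since $\|f_{j+1}\|\le c^{-a}P\|f_j\|$,
\[
|\E f_0(Z)-\tilde\mu(x)|=|\E f_k(Z)|\le(c^{-a}P)^k\,P^k\,P^{dk}\le e^{-k}\le e^{-t}\,.
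\]
The computation of $\tilde\mu(x)$ consists of polylogarithmically many linear operations and Gaussian eliminations, in a space of dimension at most $(K+1)^M=\exp(O(M\log\ell))$.
\end{proof}

\subsection{The Gaussian--Poisson approximation}

Write $x=(x',y,x'')$ as in Section~\ref{sec-algo}, and denote by primes the first $m$ coordinates of $z$, $\hat v$, $\theta$, $\sigma$ and $\bar x$.
Write $U\approx V$ if $\E|U-V|\le c^{-a}P$ in equilibrium. Consider the following conditions.
\begin{enumerate}
\item[(G1)]
The jumps are bounded. We have $\sigma_n\ge c^a$ for $n\le m$, $\sigma_{m+1}^2=1+\Lambda$, and $\sigma_n\le2$ for $n>m+1$.
\item[(G2)]
$\Lc z'\approx A_0z'$ and $\sum_vr_v\,\hat v'\hat v'^{\top}\approx\Gamma$.
The matrix $A_0$ has polylogarithmic entries and satisfies (R2), and the symmetric matrix $\Gamma$ has its eigenvalues in $[1/P,P]$.
\item[(G3)]
We have $y\ge0$, and the only jumps which change $y$ are $\pm e_{m+1}$.
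Their rates satisfy $(r_+-\Lambda)/\sigma_{m+1}\approx0$ and $r_-\approx y$.
Moreover $\P(X''\ne0)\le c^{-a}P$.
\end{enumerate}
If $m=M$, we drop (G3) and set $\Lambda=0$ and $\sigma_{m+1}=1$.
Let $\Sigma\triangleq\int_0^\infty e^{sA_0}\Gamma e^{sA_0^\top}\dd s$, which is the solution of $A_0\Sigma+\Sigma A_0^\top+\Gamma=0$.
Its eigenvalues lie in $[1/P,P]$.
Define $g$ by~\eqref{eq-g}, where $(W-\bar x')/\sigma'$ is centered with covariance $\Sigma$.

\begin{lemma}\label{lem-gp}
For a regular family satisfying (G1)--(G3), both differences in (S0) are at most $c^{-a}P^{m+1}/(\sigma_1\cdots\sigma_{m+1})$.
\end{lemma}

\begin{proof}
In the variable $z'$, the gradient of the Gaussian density is at most $P^{m+1}$, and rounding moves each coordinate by at most $c^{-a}$.
Also $\P(Y=y)\le C/\sigma_{m+1}$. This bounds the second difference.

For the first, we use the characteristic function method of Tikhomirov~\cite{Tik}.
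Let $\Theta$ be polylogarithmic and $\theta\in\Bc_\Theta$. Set
\[
\xi_s\triangleq e^{sA_0^\top}(\sigma'\theta')\,,\qquad
w_s\triangleq e^{-s}(e^{\ii\theta_{m+1}}-1)\,,\qquad
H_s(x)\triangleq e^{\ii\xi_s\cdot z'}(1+w_s)^y\,.
\]
Then $|1+w_s|\le1$, $|w_s|\le e^{-s}\Theta/\sigma_{m+1}$ and $|\xi_s|\le Pe^{-s/P}$.
The jumps $\pm e_{m+1}$ contribute
\[
w_se^{\ii\xi_s\cdot z'}\bigl(r_+(1+w_s)^y-r_-(1+w_s)^{y-1}\bigr)
\]
to $\Lc H_s$, the second term being absent if $y=0$.
The other jumps move $z'$ by at most $Cc^{-a}$, and we expand their contribution to second order.
By (G2) and (G3),
\[
\Lc H_s=\partial_sH_s-\chi_sH_s+\delta_s\,,\qquad
\chi_s\triangleq\tfrac12\xi_s\cdot\Gamma\xi_s-\Lambda w_s\,,\qquad
\E|\delta_s|\le c^{-a}Pe^{-s/P}\,.
\]
Thus $h(s)\triangleq\E H_s(X)$ solves $h'=\chi_sh-\E\delta_s$, with $h(\infty)=1$ and $\operatorname{Re}\chi_s\ge0$.
It follows that $|h(0)-\exp(-\int_0^\infty\chi_s\dd s)|\le c^{-a}P$.
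Since $\P(X''\ne0)\le c^{-a}P$, this shows that $\E e^{\ii\theta\cdot X}$ is within $c^{-a}P$ of
\[
\varphi_0(\theta)\triangleq\exp\Bigl(\ii\theta'\cdot\bar x'-\tfrac12\xi_0\cdot\Sigma\xi_0+\Lambda(e^{\ii\theta_{m+1}}-1)\Bigr)\,.
\]

Now $\mu$ is the inverse Fourier transform of $\E e^{\ii\theta\cdot X}$ on $[-\pi,\pi]^M$, and $g$ is that of $\varphi_0$ on $\R^m\times[-\pi,\pi]^{M-m}$.
Take a polylogarithmic $t$ with $e^{-t}\le c^{-a}/(\sigma_1\cdots\sigma_{m+1})$.
For a large enough polylogarithmic $\Theta$, the complement of $\Bc_\Theta$ contributes at most $e^{-t}$ to each inversion.
This holds by Theorem~\ref{thm-eval} for the first, and by the explicit form of $\varphi_0$ and (G1) for the second.
The volume of $\Bc_\Theta$ is at most $(2\pi)^M\Theta^{m+1}/(\sigma_1\cdots\sigma_{m+1})$, which concludes.
\end{proof}

\subsection{A drift criterion for moments}

We shall check (R4) by means of the following criterion.

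\begin{lemma}\label{lem-mom}
Let $X$ be the equilibrium state of a finite Markov process with total jump rate at most $c^2$.
Let $\zeta$ be a function with values in a Euclidean space such that $|\zeta|\le c^2$.
Let $k\ge2$ and $R\ge1$, and assume that the jumps of $\zeta$ have norm at most $R/k$.
Assume also that, outside a set of states $E$,
\[
|\zeta|\ge R\implies\langle\zeta,\Lc\zeta\rangle+2k\sum_vr_v|\Delta_v\zeta|^2\le-|\zeta|^2/c\,.
\]
Then $\E|\zeta(X)|^k\le c^4\bigl((2R)^k+c^{2k}\,\P(X\in E)\bigr)$.
In particular, $\|\zeta(X)\|_k\le3R$ if $k\ge\ell^2$ is polylogarithmic and $\P(X\in E)$ is negligible.
\end{lemma}

\begin{proof}
The Hessian of $|\cdot|^k$ has norm at most $k^2|\cdot|^{k-2}$, and $(1+1/k)^k\le e$.
Taylor's formula thus gives $\Lc|\zeta|^k\le-(k/c)|\zeta|^k$ on $\{|\zeta|\ge R\}\setminus E$.
Moreover $\Lc|\zeta|^k\le c^2(2R)^k$ on $\{|\zeta|<R\}$, and $\Lc|\zeta|^k\le c^{2k+2}$ on $E$.
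We conclude using $\E\,\Lc|\zeta|^k(X)=0$.
\end{proof}

\section{Constant cost for finitely many local states}\label{sec-finite}

\begin{theorem}\label{thm-finite}
For any stable mean-field network of Definition~\ref{def-mf}, there is an algorithm which on input $c$ outputs a perfect draw from $\mu$, in an expected number of operations bounded uniformly in $c$.
\end{theorem}

\begin{proof}
Take $\bar x=cx^*$, $\sigma_n=\sqrt c$, $a=1/4$ and $m=M$. Let
\[
A_0\triangleq\mathrm DF(x^*)\,,\qquad\Gamma\triangleq\sum_vF_v(x^*)\,vv^\top\,.
\]
Condition (R1) is immediate, and (R2) follows from (M1) since $A=A_0+O(1/c)$.
The $F_v$ are non-negative on $S$.
By (M2), $\Gamma$ is positive definite and $\sum_vF_v(x^*)(1-\cos(\theta\cdot v))$ vanishes in $[-\pi,\pi]^M$ only at $0$.
This sum is therefore at least $|\theta|^2/C$, which gives (R3).

For (R4), consider the Euclidean norm given by $|z|_*^2\triangleq\int_0^\infty|e^{sA_0}z|^2\dd s$, for which $\langle z,A_0z\rangle_*=-|z|^2/2$.
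On $\{|x/c-x^*|\le\eps\}$ we have $\Lc z=A_0z+O(\eps|z|+1)$ and $\sum_vr_v|\hat v|_*^2\le C$.
For a small fixed $\eps$, (M3) and Lemma~\ref{lem-mom} with $R=C\sqrt k$ give $\|\,|Z|\,\|_k\le C\sqrt k$ for all polylogarithmic $k\ge\ell^2$.
This yields (R4), with $k_0=\ell^2+C\Theta^2$.
It also yields (G2), while (G1) is clear.

By Lemma~\ref{lem-gp}, (S0) holds with $\eps_0=c^{-a/2}c^{-M/2}$, and $T_0=O(1)$.
Let $\Omega_1$ and $\mu_1$ be given by Theorem~\ref{thm-eval} with $t=\ell^2$.
Then $\eps_1=e^{-\ell^2}$, $|\Omega_1|\le Pc^{M/2}$ and $T_1\le P$, and we take $\tau_1=c^{-a/4}$.
For $j\ge2$, let $\Omega_j$ be the whole state space, $\mu_j=\mu$ and $\eps_j=0$.
Gaussian elimination computes $\mu$ exactly, so that $T_2\le c^C$.
Take $\tau_2=e^{-\ell^2/2}$, and $\tau_j=0$ for $j\ge3$.

Then (S1) holds and $\sum_j\tau_jT_j\to0$, so that Theorem~\ref{thm-algo} concludes for $c$ larger than some $c_0$.
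For the finitely many smaller $c$, we solve the balance equations directly.
\end{proof}

\section{The supermarket model}\label{sec-super}

\subsection{Truncation}

Let $\Omega$ be a finite set of occupancy vectors which contains $0$ and is stable under service completions.
The \emph{truncated network} discards any arrival which would take it out of $\Omega$.
It has a unique invariant law $\mu^\Omega$, since $0$ is reachable from every state.
Let $X^\Omega$ have this law, and let $\varrho$ be the equilibrium rate of discarded arrivals.
Recursions like the one in the next proof are used in~\cite{LM,RM}.

\begin{lemma}\label{lem-trunc}
There is a coupling of $X\sim\mu$ and $X^\Omega$ such that $X^\Omega\le X$ and, for every $H\ge1$,
\[
\P(X\ne X^\Omega)\le C\bigl(d^H\varrho+\E X^\Omega_{H+1}\bigr)\,.
\]
Moreover $\E X_n\le c\rho^n$.
\end{lemma}

\begin{proof}
Give the two networks the same arrivals, samples and potential service completions, and break ties by the order of sampling.
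The queue lengths of the truncated network then remain below those of the other.
Indeed, if it routes a task to a queue which has the same length in both networks, then so does the other network.
Starting from the empty state, this yields a stationary coupling with $X^\Omega\le X$.

The number of tasks in excess of level $n$ has equal mean rates of increase and of decrease. Hence
\begin{equation}\label{eq-balance}
\E X_{n+1}=\E p(X_n)\le\rho\,\E X_n\,,\qquad
\E p(X^\Omega_n)-\varrho\le\E X^\Omega_{n+1}\le\E p(X^\Omega_n)\,.
\end{equation}
Since $p$ is $d$-Lipschitz on $[0,c]$, the numbers $\delta_n\triangleq\E(X_n-X_n^\Omega)$ satisfy $\delta_0=0$ and $\delta_{n+1}\le d\delta_n+\varrho$.
Thus $\delta_n\le d^n\varrho$, and
\[
\P(X\ne X^\Omega)\le\sum_{n\le H}\delta_n+\sum_{n>H}\E X_n\le\sum_{n\le H}\delta_n+\frac{\delta_{H+1}+\E X^\Omega_{H+1}}{1-\rho}\,.\qedhere
\]
\end{proof}

\subsection{Concentration for buffers of polylogarithmic size}

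In this subsection and the next,\[
m+2\le M\le\ell^2\,,
\]
and $X$ is the equilibrium state of the network truncated to queues of length at most $M$.
It has the polynomial rates~\eqref{eq-rates} for $n\le M$, with $x_{M+1}=0$.
Let $u\triangleq(x_n-\bar x_n)_{n\le M}$, and let $U$ be its value at $X$.
With $u_0=u_{M+1}=0$,
\begin{equation}\label{eq-drift}
\Lc u_n=b_{n-1}u_{n-1}-(1+b_n)u_n+u_{n+1}-\mathbf 1_{\{n=M\}}\bar x_{M+1}\,,
\end{equation}
where $b_n\ge0$ is the slope of $p$ between $\bar x_n$ and $x_n$.
Since $0\le p''\le C/c$ on $[0,c]$,
\begin{equation}\label{eq-slope}
|b_n-dq_n|\le C|u_n|/c\,.
\end{equation}
We first obtain a coarse bound from a smoothed form of the weighted $\ell^1$ potential of~\cite{Mitz}.

\begin{lemma}\label{lem-coarse}
The probability that $|U|_\infty>c^{1/2+1/(4d)}$ is negligible.
\end{lemma}

\begin{proof}
By convexity, $b_n$ is at most the slope $\bar b_n$ of $p$ between $\bar x_n$ and $c$.
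The $\bar b_n$ do not depend on $c$ and tend to $\rho$.
Let $\rho'\triangleq(1+\rho)/2$, $\gamma_1\triangleq1$, and $\gamma_{n+1}\triangleq\gamma_n\min\{1,\rho'/\bar b_n\}$.
Then $1/C\le\gamma_n\le1$. Let
\[
V\triangleq\sum_{n\le M}(\gamma_1+\dots+\gamma_n)\,\phi(u_n)\,,\qquad\phi(y)\triangleq\sqrt{y^2+c}\,.
\]
We have $|\phi'|\le1$, $y\phi'(y)\ge|y|-\sqrt c$ and $\phi''\le c^{-1/2}$, and the total jump rate is at most $2c$.
Hence~\eqref{eq-drift} gives
\[
\Lc V\le\sum_{n\le M}(b_n\gamma_{n+1}-\gamma_n)|u_n|+CM^2\sqrt c\le-\frac{V}{CM}+CM^2\sqrt c\,,
\]
because $b_n\gamma_{n+1}\le\rho'\gamma_n$.
The jumps of $V$ are at most $M$.
Lemma~\ref{lem-mom} thus applies to $\zeta=V$ with $k=c^{1/(8d)}$, $R=c^{1/2+1/(8d)}$ and $E=\emptyset$.
It gives $\P(V>6R)\le c^43^{-k}$, and $|u|_\infty\le V$.
\end{proof}

The high levels fluctuate on much smaller scales than $\sqrt c$.
For $k\ge1$, let $\sigma^{(k)}_n\triangleq\sqrt{\bar x_n+k}$. Uniformly in $k$,
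\begin{equation}\label{eq-ratio}
1\le\sigma^{(k)}_n/\sigma^{(k)}_{n+1}\le\min\bigl\{q_n^{-1/2},\sqrt{1+\bar x_n}\bigr\}\le Cc^{1/2-1/(2d)}\,.
\end{equation}
For the last inequality, use the first term of the minimum if $\bar x_n\ge c^{1-1/d}$, and the second otherwise.
Let $A^{(k)}$ be the matrix $\Ac_M$ written in the coordinates $z=u/\sigma^{(k)}$.
It is tridiagonal, and its entries are bounded by~\eqref{eq-ratio}.

\begin{lemma}\label{lem-semi}
We have $|e^{sA^{(k)}}z|_\infty\le CMe^{-s/(CM)}|z|_\infty$, where $C$ depends only on $\rho$ and $d$.
This holds for every $M\ge1$.
\end{lemma}

\begin{proof}
Write $\sigma$ for $\sigma^{(k)}$.
Let $w_0\triangleq0$ and $w_n\triangleq dq_{n-1}w_{n-1}+\sum_{j=n}^M\sigma_j$.
Then~\eqref{eq-lin} gives $\Ac_Mw\le-\sigma$.
By~\eqref{eq-ratio},
\[
1\le w_n/\sigma_n\le M+d\sqrt{q_{n-1}}\;w_{n-1}/\sigma_{n-1}\,,
\]
and $q_n\to0$ implies that $w\le CM\sigma$.
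Thus $\Ac_Mw\le-w/(CM)$.
The off-diagonal entries of $\Ac_M$ are non-negative, so $e^{s\Ac_M}$ has non-negative entries and $e^{s\Ac_M}w\le e^{-s/(CM)}w$.
The claim follows from $\sigma\le w\le CM\sigma$.
\end{proof}

\begin{lemma}\label{lem-fine}
There is a polylogarithmic $P_1$ such that, for every polylogarithmic $k\ge\ell^2$ and every $n\le M$,
\[
\|U_n\|_k\le P_1\bigl(\sqrt{k\bar x_n}+k\bigr)\,.
\]
\end{lemma}

\begin{proof}
In this proof, the factors $C$ and $P$ do not depend on $k$.
Let $z=u/\sigma^{(k)}$ and $|z|_*^2\triangleq\int_0^\infty|e^{sA^{(k)}}z|^2\dd s$.
Then $|z|/C\le|z|_*\le P|z|$ and $\langle z,A^{(k)}z\rangle_*=-|z|^2/2$.

Let $E$ be the exceptional set of Lemma~\ref{lem-coarse}.
Outside $E$, \eqref{eq-slope} and~\eqref{eq-ratio} give
\[
|b_n-dq_n|\,|u_n|/\sigma^{(k)}_{n+1}\le Cc^{-1/(4d)}|z_n|\,.
\]
Therefore $\Lc z=A^{(k)}z+O(c^{-1/(4d)}|z|+1)$.
For the same reason, the jump rate of level $n$ is at most $p(x_{n-1})+x_n\le2\bar x_n+C\sigma_n^{(k)}|z|$.
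Since $\sigma_n^{(k)}\ge\sqrt k$, we obtain outside $E$ that
\[
\langle z,\Lc z\rangle_*+2k\sum_vr_v|\Delta_vz|_*^2\le-|z|^2/3+P\bigl(k+\sqrt k\,|z|\bigr)\,.
\]
Moreover $|\Delta_vz|_*\le P/\sqrt k$ everywhere.
Lemma~\ref{lem-mom} applies with $R$ equal to a suitable $P\sqrt k$, and gives $\|U_n\|_k\le P\sqrt k\,\sigma_n^{(k)}$.
\end{proof}

From now on $\sigma\triangleq\sigma^{(1)}$.
By Lemma~\ref{lem-fine} and Markov's inequality, the event
\[
\Gc\triangleq\{|U_n|\le c^{1/20}\sigma_n\text{ for all }n\le M\}
\]
has a complement of negligible probability. On $\Gc$,
\begin{equation}\label{eq-good}
X_n\le2\max\{\bar x_n,c^{1/5}\}\,,\qquad p(X_n)\le2^d\bar x_{n+1}+4c^{-3/5}\,.
\end{equation}

\subsection{Regularity}

Let $a\triangleq1/(10d)$ and $\Lambda\triangleq\bar x_{m+1}$.
Let $A_0$ be the matrix $\Ac_m$ in the coordinates $z'$, and let $\Gamma\triangleq\operatorname{diag}(2(\bar x_n-\bar x_{n+1})/\sigma_n^2)_{n\le m}$.
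The Gaussian vector $W$ of Lemma~\ref{lem-gp} then has mean $(\bar x_n)_{n\le m}$, and its covariance $\Xi$ solves
\begin{equation}\label{eq-lyap}
\Ac_m\Xi+\Xi\Ac_m^\top+2\operatorname{diag}(\bar x_n-\bar x_{n+1})_{n\le m}=0\,.
\end{equation}

\begin{lemma}\label{lem-reg}
The networks with buffer $M$ form a regular family with exponent $a$ which satisfies (G1)--(G3).
Their loss rate $\varrho$ exceeds $c^{1-(M-m)/2}$ by at most a negligible amount.
\end{lemma}

\begin{proof}
\emph{Conditions (R1)--(R3).}
The jumps are $\pm e_n$, with $h_v=1/\sigma_n$ and $(1-\rho)\bar x_n\le\bar r_v\le\bar x_n$.
This gives (R3) and bounds $\bar r_vh_v^2$.
Also $|\sum_v\bar r_v\hat v|_\infty\le\bar x_{M+1}\le1$.
The coefficients of $h_vr'_v$ are bounded by~\eqref{eq-ratio}.
The coefficients of degree at least $2$ of $p(\bar x_n+\sigma_nz_n)$ are at most $C\sigma_n^2/c$, and
\[
\sigma_n^2/(c\,\sigma_{n+1})\le Cc^{-1/(2d)}
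\]
by~\eqref{eq-ratio}. This proves (R1). Condition (R2) is Lemma~\ref{lem-semi}.

\emph{Condition (R4).}
The first part follows from Lemma~\ref{lem-fine}.
For the second, let $\theta\in\Bc_\Theta$ with $\Theta\ge1$, let $L\triangleq(100MP_1\Theta)^2$, and let $n_1$ be the last level such that $\bar x_{n_1}>L$.
Then $n_1<M$ by~\eqref{eq-top}, and Lemma~\ref{lem-fine} gives
\[
\sum_{n\le n_1}|\theta_n|\,\|U_n\|_k\le MP_1\Theta\sqrt k+k/100\,.
\]
The remaining levels contribute at most $\pi(\beta+L/(1-\rho))$ to $|\theta\cdot U|$, where $\beta\triangleq\sum_{n>n_1}X_n\le cM$.
The number $\beta$ decreases at rate $X_{n_1+1}\ge\beta/M$.
It increases at rate at most $p(X_{n_1})$, which is at most $2^dL+1$ on $\Gc$ by~\eqref{eq-good}.
Equating the flows between $j$ and $j+1$ yields
\[
\P(\beta=j+1)\le\frac{M(2^dL+1)}{j+1}\,\P(\beta=j)+cM\,\P(\Gc^c)\,.
\]
Let $j_0\triangleq\lceil e^{100}M(2^dL+1)\rceil$.
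Then $\P(\beta=j_0+i)$ exceeds $e^{-100i}$ by at most a negligible amount, uniformly in $i\ge0$.
Since $i^ke^{-50i}\le(k/100)^k$, it follows that $\|\beta\|_k\le j_0+1+k/100$ for polylogarithmic $k$.
Altogether,
\[
\|\theta\cdot U\|_k\le(1+\pi)k/100+P\sqrt k\,,
\]
where $P$ does not depend on $k$. This proves (R4).

\emph{Conditions (G1)--(G3).}
Condition (G1) holds since $\sigma_m\ge c^{1/8}$ and by~\eqref{eq-top}.
The difference $\Lc z'-A_0z'$ consists of non-linear terms, which are controlled by (R1) and (R4), and of the term $(\sigma_{m+1}/\sigma_m)z_{m+1}e_m$.
Here $\sigma_{m+1}^2/\sigma_m^2\le q_m+c^{-1/4}$.
For $n\le m$ and $v=\pm e_n$, we have $\E|r_v-\bar r_v|/\sigma_n^2\le P/\sigma_n$.
Together with Lemma~\ref{lem-semi} for $\Ac_m$, this gives (G2).

For (G3), we have $r_+=p(x_m)-p(x_{m+1})$ and $r_-=y-x_{m+2}$.
The polynomial $(p(x_m)-\Lambda)/\sigma_{m+1}$ in $z_m$ has no constant term.
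Its linear coefficient is at most $d\sqrt{q_m}$, and its other coefficients are at most $c^{-a}$.
Moreover, \eqref{eq-balance}, \eqref{eq-good} and~\eqref{eq-top} give $\E X_{m+2}\le\E p(X_{m+1})\le Cc^{-1/2}$.
This proves (G3).

\emph{The loss rate.}
For $n>m$, on $\Gc$ we have $X_n\le2c^{1/4}$, and hence $p(X_n)\le c^{-1/2}X_n$.
Thus $\E p(X_n)\le c^{-1/2}\E X_n+c\,\P(\Gc^c)$.
We iterate this using~\eqref{eq-balance}, from $\E X_{m+1}\le c$ to $\varrho=\E p(X_M)$.
\end{proof}

\subsection{Perfect simulation with infinite buffers}

\begin{theorem}\label{thm-super}
Fix $0<\rho<1$ and $d\ge2$, and let $\mu$ be the invariant law of the occupancy vector of the supermarket model~\eqref{eq-rates}.
There is an algorithm which on input $c$ outputs the non-zero coordinates of a perfect draw from $\mu$, in $O((\log\log c)^4)$ expected operations as $c\to\infty$.
\end{theorem}

\begin{proof}
We construct the data of Algorithm~\ref{alg}. Let
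\[
t_1\triangleq\ell^{8/5}\,,\qquad t_j\triangleq2^{j-2}\ell^{5/2}\quad(j\ge2)\,,\qquad
\eps_0\triangleq\frac{c^{-a/2}}{\sigma_1\cdots\sigma_{m+1}}\,,\qquad\eps_j\triangleq e^{-t_j}\quad(j\ge1)\,,
\]
and let $\tau_1\triangleq c^{-a/4}$ and $\tau_j\triangleq e^{-t_{j-1}/2}$ for $j\ge2$.

\emph{Stages $1$ and $2$.}
For $j=1,2$, consider the buffer $M_j\triangleq m+\lceil4t_j/\ell\rceil$.
Its loss rate is at most $2ce^{-2t_j}$ by Lemma~\ref{lem-reg}.
Lemma~\ref{lem-trunc} with $H=M_j$ shows that its invariant law is within $Cd^{M_j}ce^{-2t_j}\le\eps_j/2$ of $\mu$ in total variation.
Theorem~\ref{thm-eval} with $t=t_j+1$ then provides a box $\Omega_j$ and a function $\mu_j$ with $|\mu_j-\mu|\le\eps_j$, such that
\[
|\Omega_j|\le\sigma_1\cdots\sigma_{m+1}\exp(O(M_j\log\ell))\,,\qquad T_j\le\exp(O(M_j\log\ell))\,.
\]
Since $M_1=O(\ell^{3/5})$, we have
\begin{equation}\label{eq-stage1}
T_1=c^{o(1)}\,,\qquad\eps_0|\Omega_1|\le c^{-a/2+o(1)}\le\tau_1\,.
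\end{equation}
Since $M_2=O(\ell^{3/2})$ and $\log(\sigma_1\cdots\sigma_{m+1})=O(\ell\log\ell)$, both $|\Omega_2|$ and $T_2$ are at most $e^{t_1/4}$.

\emph{Stage $0$.}
Apply Lemma~\ref{lem-gp} to the buffer $M_1$.
We have $P^{m+1}=c^{o(1)}$ and $\eps_1=o(\eps_0)$, so that (S0) holds for $\mu$.
Equation~\eqref{eq-lyap} is a linear system with $m^2$ unknowns and bandwidth $m$, and is solved in $O(m^4)$ operations.
After a Cholesky factorization of $\Xi$, drawing $(W,Y)$ and evaluating $g$ take $O(m^2)$ expected operations.
Thus $T_0=O(m^4)$.

\emph{Stages $j\ge3$.}
Let $n_*\triangleq\lceil\ell/\log(1/\rho)\rceil$ and $\beta_*(x)\triangleq\sum_{n>n_*}x_n$.
The domination by uniform routing recalled in Section~\ref{sec-defs} gives
\[
\int\rho^{-\beta_*/2}\dd\mu\le(1+C\rho^{n_*})^c\le C\,.
\]
Truncate the network to $\Omega_j\triangleq\{\beta_*\le k\}$.
Arrivals are discarded only when $\beta_*=k$, so the coupling of Lemma~\ref{lem-trunc} gives $\varrho\le Cc\rho^{k/2}$.
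By the same lemma, $\mu_j\triangleq\mu^{\Omega_j}$ is within $Cc(d^H\rho^{k/2}+\rho^H)$ of $\mu$.
This is at most $\eps_j$ if we take first $H$, and then $k$, to be suitable constant multiples of $t_j$, rounded up.

A state in $\Omega_j$ consists of $n_*$ integers in $[0,c]$ and of a partition of an integer at most $k$.
There are $\exp(O(\sqrt k))$ such partitions, so that $|\Omega_j|\le\exp(O(\ell^2+\sqrt{t_j}))$.
We list $\Omega_j$ and compute $\mu_j$ by Gaussian elimination.
Since $t_{j-1}\ge\ell^{5/2}$, both $|\Omega_j|$ and $T_j$ are at most $e^{t_{j-1}/4}$, for all $j\ge3$ at once when $c$ is large.

\emph{Conclusion.}
For $c$ larger than some $c_0$, (S1) holds and
\[
\sum_{j\ge1}\tau_jT_j\le c^{-a/4+o(1)}+\sum_{j\ge1}e^{-t_j/4}\longrightarrow0\,.
\]
Theorem~\ref{thm-algo} gives the result, since $m=O(\log\log c)$.
For the finitely many smaller $c$, we use Algorithm~2 of~\cite{G24}.
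\end{proof}

The construction also describes the invariant law itself.

\begin{theorem}\label{thm-llt}
In the setting of Theorem~\ref{thm-super}, let $W$ be Gaussian with mean $(\bar x_n)_{n\le m}$ and covariance given by~\eqref{eq-lyap}.
Let $Y$ be an independent Poisson variable of mean $\bar x_{m+1}$.
For all large $c$, the total variation distance between $\mu$ and the law of $([W],Y,0,0,\dots)$ is at most $c^{-1/(40d)}$.
Moreover, any probability $\mu(x)$ can be computed deterministically, within $\exp(-(\log c)^{8/5})$, in $c^{o(1)}$ operations.
\end{theorem}

\begin{proof}
Both laws dominate $\underline\mu_0$.
Their distance is thus at most
\[
\sum_x\bigl(\mu(x)-\underline\mu_0(x)\bigr)\le2\eps_0|\Omega_1|+\mu(\Omega_1^c)\le2\eps_0|\Omega_1|+\eps_1\le c^{-a/4}
\]
by~\eqref{eq-stage1}.
The second statement is the evaluation of $\mu_1$.
\end{proof}

\section{Conclusion}

For the supermarket model at fixed load, and for stable mean-field networks with finitely many local states, the number of queues is no obstacle to perfect simulation.
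The expected number of operations is polynomial in the dimension of the reduced state.
The dynamics are used only through the equilibrium equations.
In the supermarket model, monotonicity and the domination by uniform routing of~\cite{G24} serve only to control truncation.

Several questions remain open.
\begin{enumerate}
\item
Replace our a priori error bounds by bounds computed along the way, so as to obtain an algorithm usable at realistic values of $c$.
\item
Treat infinite-buffer policies with geometric tails, such as work stealing with uniform routing.
They occupy order $\log c$ levels, which is too many for Theorem~\ref{thm-eval} to give a cost $c^{o(1)}$.
\item
Treat heavy traffic regimes, such as Join the Shortest Queue in the Halfin--Whitt regime, in which the fluctuations are not Gaussian.
\item
Treat networks whose invariant laws are shared between several fixed points, or are carried by a limit cycle.
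\end{enumerate}

\end{document}
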